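# SETS OF UNIQUENESS OVER BOUNDED ALPHABETS: $u(\mathcal X,2)=1+\sum(s_i-1)$ FOR LARGE $k$, AND THE ASYMPTOTIC VALUE OF $u(\mathcal X,q)$ FOR FIXED $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal X$ be a product of $k$ finite alphabets of sizes $s_1,\dots,s_k\ge2$, the largest being $s$. Let $u(\mathcal X,q)$ be the least size of a set of uniqueness for the non-negative functions of degree at most $q$ on $\mathcal X$. This is the least sample size at which the maximum likelihood estimator can exist in the log-linear model with all $q$-way interactions. For binary alphabets, a recent paper shows that $u(\mathcal X,2)=k+1$ for $k\ge3$ and locates $u(\mathcal X,q)$ within a factor of 2. We extend the first result to arbitrary mixed alphabets: $u(\mathcal X,2)=1+\sum(s_i-1)$ for every $k\ge k_0(s)$, with no prime-power or divisibility condition. We sharpen and extend the second: for fixed $s$ and $q$, the ratio of $u(\mathcal X,q)$ to Rao's bound for orthogonal arrays of strength $q$ tends to 1 as $k\to\infty$. For binary alphabets the two are equal whenever $q<k$.

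## 1. Introduction

**The setting.** Write $[\sigma]=\{0,\dots,\sigma-1\}$. A *table* is a product
$$\mathcal X=[s_1]\times\dots\times[s_k],\qquad s_i\ge2.$$
We call $s_i$ the *size* of the $i$-th coordinate, and put $s=\max s_i$ and $D=\sum(s_i-1)$. The space $B_q=B_q(\mathcal X)$ of functions of *degree at most $q$* is spanned by the real functions of at most $q$ coordinates, and $(B_q)_+$ consists of its non-negative members. The exponential family generated by $B_2$ is the general Potts model on the complete graph. For $s=2$ it is the Ising model.

A set $U\subseteq\mathcal X$ is a *set of uniqueness* for $(B_q)_+$ if no nonzero member of $(B_q)_+$ vanishes on it. By Theorem 2.2 of Bogdan, Bosy and Skalski [3], a sample admits a maximum likelihood estimator in the family generated by $B_q$ exactly when its support is such a set. We write $u(\mathcal X,q)$ for the least size of a set of uniqueness, and $u(k,q)$ when $\mathcal X=[2]^k$. Johnson and Sullivant [4] call this number the weak maximum likelihood threshold.

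We compare it with Rao's bound [5, 6] on the size of an orthogonal array:
$$R(\mathcal X,2m)=\dim B_m(\mathcal X),\qquad R(\mathcal X,2m+1)=s\dim B_m(\mathcal X^-),$$
where $\mathcal X^-$ is $\mathcal X$ with one coordinate of size $s$ deleted.

**The source and what it leaves open.** Skalski and Stroiński [2] proved $u(k,2)\le k+1$ for $k\ge3$, $u(k,3)\le2k$ for $k\ge4$, and $u(k,q)\le2\sum_{i\le q/2}\binom ki$. They conjectured that the first bound is exact. Our source [1] proves $u(k,q)\ge\sum_{i\le q/2}\binom ki$, which confirms the conjecture and gives $u(k,q)=\Theta(k^{\lfloor q/2\rfloor})$ for fixed $q$. A factor of 2 remains there for $3\le q\le k-2$.

Both papers treat only binary alphabets. For general tables, Theorem 2.8 and Proposition 3.5 of [4] bound $u(\mathcal X,q)$ from below by the largest product of $q$ of the sizes. That bound does not grow with $k$.

**What is proved here.** The inequality $u(\mathcal X,q)\ge R(\mathcal X,q)$ always holds (Theorem 3.1). Our results are upper bounds that meet it.

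- *Degree two, exactly* (Theorem 5.6). For every $s$ there is $k_0(s)$ such that every table with largest size $s$ and $k\ge k_0(s)$ satisfies
$$u(\mathcal X,2)=1+\sum_{i=1}^k(s_i-1).$$
Some restriction on $k$ is necessary (Proposition 7.1).
- *Every fixed degree, asymptotically* (Theorems 4.2 and 6.2). For fixed $s$ and $m\ge1$, as $k\to\infty$,
$$u(\mathcal X,2m)=\frac{D^m}{m!}+O(k^{m-1}\log k),\qquad u(\mathcal X,2m+1)=s\,\frac{D^m}{m!}+O(k^{m-1/6}).$$
In both cases $u(\mathcal X,q)/R(\mathcal X,q)\to1$.
- *The binary cube, exactly* (Theorem 4.1). Whenever the degree is less than $k$,
$$u(k,2m)=\sum_{i\le m}\binom ki,\qquad u(k,2m+1)=2\sum_{i\le m}\binom{k-1}i.$$
This closes the gap left in [1].

**What is new, and what is borrowed.** The lower bound is Rao's argument, which [1] carried over to sets of uniqueness in the even binary case. The binary theorem is short. It combines the level sets of [2] with the symmetrization of Minsky and Papert [7] and a divided difference.

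The main work lies in Theorems 5.6 and 6.2. Both start from the linear orthogonal arrays attached to partitions of a vector space [6], with symbols merged along cyclotomic classes. Merging of levels goes back to Addelman [8], and cyclotomic quotients of this kind are classical for generalized weighing matrices [9]. We claim no novelty for those designs.

They occur only for special tables. To reach every table with many coordinates we use two operations that waste no point. Lemma 5.2 extends the replacement method for orthogonal arrays [6], and Lemma 5.4 adds a coordinate by means of Radon partitions.

In odd degree we use a tensor expansion of Smolyak's type [10]; see [11] for its use in high-dimensional cubature. The expansion leaves third-order terms which, treated one at a time, would cost as many points as the main term. Lemma 6.1 uses non-negativity to remove them together.

**What is not proved.** For $s\ge3$ and $q\ge3$ we do not decide whether $u=R$ for all large $k$. Neither $k_0(s)$ nor the exponent $1/6$ has been optimized. The asymptotic formulas keep $s$ and $q$ fixed. Unlike those of [1], our proofs have not been machine-checked; none of them uses a computer calculation.

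## 2. Preliminaries

Implied constants depend only on $s$ and $q$. The *weight* of a point is its number of nonzero coordinates. A *cover* is a subset of a table in which every coordinate takes each of its values.

Measures may be signed. We write $\delta_x$ for a point mass and $\langle\varphi,\mu\rangle=\sum_x\varphi(x)\mu(x)$. A measure has *order $r$* if it annihilates $B_{r-1}$, and then it also has every lower order. Thus order 2 means that all one-coordinate marginals vanish. We write $\mu\equiv_q\nu$ if $\mu-\nu$ has order $q+1$. For $q<0$ put $B_q=\{0\}$.

**Lemma 2.1.**

1. *$\dim B_q=\sum_{|L|\le q}\prod_{i\in L}(s_i-1)$, and a member of $B_q$ that vanishes at all points of weight at most $q$ is zero.*
2. *If $\theta$ has order $r$ on $\mathcal X$, then integration against $\theta$ maps $B_q(\mathcal X\times\mathcal Y)$ into $B_{q-r}(\mathcal Y)$. Hence orders add under tensor products.*
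3. *Suppose each coordinate of $\Phi:\mathcal Y\to\mathcal X$ depends on at most one coordinate of $\mathcal Y$. Then composition with $\Phi$ does not raise degrees, and push-forward by $\Phi$ preserves orders. If $\Phi$ is onto, it maps sets of uniqueness to sets of uniqueness.*
4. *The sets of uniqueness for $(B_1)_+$ are the covers.*

*Proof.* (1) The functions $\prod_{i\in L}\mathbf 1[x_i=c_i]$, with $|L|\le q$ and all $c_i\ne0$, span $B_q$. Their matrix of values at the points of weight at most $q$, ordered by weight, is unitriangular.

(2) It suffices to consider $f(x)h(y)$ with $f\in B_i$ and $h\in B_{q-i}$. The integral is zero if $i<r$, and is a multiple of $h\in B_{q-r}$ otherwise.

(3) A function of $q$ coordinates pulls back to a function of at most $q$ coordinates. The other assertions follow.

(4) A set of uniqueness meets the support of every $\mathbf 1[x_i=c]$. Conversely, a zero of a non-negative function $\sum_if_i(x_i)$ minimizes every $f_i$. If the zeros form a cover, then each $f_i$ is constant and the sum is zero. □

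By (1), for fixed $s$ and $m\ge1$,
$$R(\mathcal X,2m)=\frac{D^m}{m!}+O(k^{m-1}),\qquad R(\mathcal X,2m+1)=s\,\frac{D^m}{m!}+O(k^{m-1}).\tag{2.1}$$

We use the certificate criterion of [1, Lemma 2.2] in the following form. If $\mu$ is strictly positive and $\nu\equiv_q\mu$, then $\operatorname{supp}\nu$ is a set of uniqueness for $(B_q)_+$. Indeed, any $\varphi\in(B_q)_+$ vanishing there has $\langle\varphi,\mu\rangle=0$. The next lemma supplies such measures with the right order of size.

**Lemma 2.2** (signed rules). *Let $\mu$ be a product probability measure on a table with $k$ coordinates, in which coordinates of equal size have equal marginals. For each $n\ge0$ there is a measure $\mu^{(n)}\equiv_{2n+1}\mu$ with at most $C(s,n)\,k^n$ atoms.*

*Proof.* Let $\pi$ be the product of the distinct marginals, a measure on an alphabet of size $A\le s!$. Then $\mu$ is a coordinatewise image of $\pi^{\otimes k}$, so by Lemma 2.1(3) we may assume $\mu=\pi^{\otimes k}$. We show by induction on $n$ that $A^{2n+1}k^n$ atoms suffice.

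For $0\le j<k$, draw $j+1$ independent symbols from $\pi$ and repeat the last one to fill $k$ coordinates. Call the resulting law $\lambda_j$. Then $\lambda_{k-1}=\mu$, and $\lambda_0\equiv_1\mu$ settles the case $n=0$.

For $n\ge1$ write
$$\mu=\lambda_0+\sum_{j=0}^{k-2}(\lambda_{j+1}-\lambda_j),\qquad \lambda_{j+1}-\lambda_j=\pi^{\otimes j}\otimes\theta_j.$$
Here $\theta_j$ has order 2 and at most $A^2$ atoms. Replacing each $\pi^{\otimes j}$ by its rule of index $n-1$ makes an error of order $2n+2$. The result has at most $A+(k-1)A^{2n+1}k^{n-1}\le A^{2n+1}k^n$ atoms. □

## 3. The lower bound

**Theorem 3.1.** *For every table and every $q\ge0$ we have $u(\mathcal X,q)\ge R(\mathcal X,q)$.*

*Proof.* Suppose $|U|<R(\mathcal X,q)$. If $q=2m$, a dimension count gives a nonzero $\ell\in B_m$ vanishing on $U$, and $\ell^2$ shows that $U$ is not a set of uniqueness.

If $q=2m+1$, assume $s_1=s$. For some symbol $c$, fewer than $\dim B_m(\mathcal X^-)$ points of $U$ have $x_1=c$. Choose a nonzero $\ell\in B_m(\mathcal X^-)$ vanishing at their projections, and use $\mathbf 1[x_1=c]\,\ell^2$. □

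## 4. The upper bound on the cube and in even degree

Let $\varphi\in B_q([2]^k)$. Its mean over the points of weight $j$ equals $f_\varphi(j)$ for a polynomial $f_\varphi$ of degree at most $q$, because the mean of $\prod_{i\in L}x_i$ is $\binom j{|L|}/\binom k{|L|}$. If $\varphi\ge0$ and $f_\varphi$ has $q+1$ roots, then $\varphi=0$.

**Theorem 4.1.** *Let $0\le q<k$ and $m=\lfloor q/2\rfloor$. Then*
$$u(k,q)=\begin{cases}\sum_{i\le m}\binom ki,&q=2m,\\[2pt] 2\sum_{i\le m}\binom{k-1}i,&q=2m+1.\end{cases}$$

*Proof.* Theorem 3.1 gives the lower bound. Since $q<k$, the $q+2$ integers
$$0,1,\dots,q-m,\qquad k-m,\dots,k$$
are distinct. List them as $j_0<\dots<j_{q+1}$, and let $U$ consist of the points whose weight is some $j_t$ with $t\equiv m\pmod 2$.

Let $\varphi\in(B_q)_+$ vanish on $U$. The divided difference of $f_\varphi$ at these $q+2$ nodes is zero:
$$\sum_{t=0}^{q+1}\frac{f_\varphi(j_t)}{\prod_{t'\ne t}(j_t-j_{t'})}=0.$$
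The denominators alternate in sign, and the terms with $t\equiv m$ vanish. The remaining terms have non-negative numerators and denominators of one sign, so they vanish too. Hence $\varphi=0$.

For $q=2m$ the weights used are $m,m-2,\dots$ and $k-m+1,k-m+3,\dots$, so $|U|=\sum_{i\le m}\binom ki$. For $q=2m+1$ they are $m,m-2,\dots$ and $k-m,k-m+2,\dots$. Pascal's rule then gives
$$|U|=2\Big(\binom km+\binom k{m-2}+\cdots\Big)=2\sum_{i\le m}\binom{k-1}i.\qquad\square$$

**Theorem 4.2.** *For fixed $s$ and $m\ge1$, as $k\to\infty$,*
$$u(\mathcal X,2m)=R(\mathcal X,2m)+O(k^{m-1}\log k).$$

*Proof.* A point $y$ of weight $k$ determines a binary cube $\prod_i\{0,y_i\}$. For uniformly random $y$, this cube contains a given point of weight at most $2m$ with probability at least $s^{-2m}$. There are $O(k^{2m})$ such points, so by a union bound some $O(\log k)$ cubes contain them all.

Let $U$ consist of the $R(\mathcal X,2m)$ points of weight at most $m$, together with the points of weight at least $k-m+1$ in the chosen cubes. The latter number $O(k^{m-1}\log k)$.

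If $k\ge2m$ and $\varphi\in(B_{2m})_+$ vanishes on $U$, then it vanishes on $2m+1$ weight levels of each chosen cube, and hence on the whole cube. Lemma 2.1(1) gives $\varphi=0$. The lower bound is Theorem 3.1. □

## 5. The upper bound in degree two

Call $U\subseteq\mathcal X$ *tight* if it is a set of uniqueness for $(B_2)_+$ and $|U|\le1+\sum(s_i-1)$. By Theorem 3.1 equality then holds. Every tight set is a cover.

Let $\sigma\ge2$, let $P$ be a prime power with $\sigma-1\mid P-1$, and let $H$ be the subgroup of index $\sigma-1$ in $\mathbb F_P^*$. Acting by scalars on $\mathbb F_P^e$, the group $H$ has
$$r_e(P)=1+(\sigma-1)\frac{P^e-1}{P-1}$$
orbits. We label them by $[r_e(P)]$, giving the zero orbit the label 0. Note that $r_1(P)=\sigma$.

**Lemma 5.1.** *Let $E_1,\dots,E_k$ be spaces of linear forms on $\mathbb F_P^d$, of dimensions $e_i\ge1$, such that every nonzero form lies in exactly one of them. Let $A_i:\mathbb F_P^d\to\mathbb F_P^{e_i}$ be given by a basis of $E_i$. For uniformly random $v\in\mathbb F_P^d$, the orbits of $A_1v,\dots,A_kv$ are pairwise independent, each takes every value, and the support of their joint law is tight in $\prod_i[r_{e_i}(P)]$.*

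*Proof.* Each $A_i$ is onto, and so is $(A_i,A_j)$ for $i\ne j$, since $E_i\cap E_j=0$. The joint law therefore agrees on $B_2$ with the strictly positive product of its marginals, and its support is a set of uniqueness.

The point obtained depends only on the orbit of $v$, so the support has at most $r_d(P)$ points. Finally, $\sum_i(P^{e_i}-1)=P^d-1$ gives $r_d(P)=1+\sum_i(r_{e_i}(P)-1)$. □

**Lemma 5.2** (grafting). *Let $V\subseteq\mathcal Y\times[r]$ and $U\subseteq\mathcal Z$ be tight. Let $C=\{w_0,\dots,w_{r-1}\}\subseteq U$ be a cover with $r$ points, and fix $y_0\in\mathcal Y$. Then*
$$\{(y,w_t):(y,t)\in V\}\ \cup\ \{(y_0,w):w\in U\setminus C\}$$
*is tight in $\mathcal Y\times\mathcal Z$.*

*Proof.* The set has $|V|+|U|-r$ points, which is the required number. Let $\varphi\in(B_2)_+$ vanish on it.

The function $(y,t)\mapsto\varphi(y,w_t)$ has degree at most 2 by Lemma 2.1(3), and it vanishes on $V$. So $\varphi=0$ on $\mathcal Y\times C$. It follows that $\varphi(y_0,\cdot)$ vanishes on all of $U$, and hence on $\mathcal Z$.

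For any $y$, the function $\varphi(y,\cdot)=\varphi(y,\cdot)-\varphi(y_0,\cdot)$ now has degree at most 1, by Lemma 2.1(2). It is non-negative and vanishes on the cover $C$, so it is zero. □

To repeat this operation we must keep a small cover inside the tight set.

**Proposition 5.3.** *For each $\sigma\ge2$ there is $K$ such that, for all $k\ge K$, the table $[\sigma]^k$ has a tight set containing a cover of at most $K$ points.*

*Proof.* Let $P\equiv1\pmod{\sigma-1}$ be prime, and write the vectors of $\mathbb F_P^3$ as $(t,\lambda)$ with $t\in\mathbb F_P^2$. Apply Lemma 5.1 to the $P^2$ lines spanned by the forms $\lambda+\langle a,t\rangle$, $a\in\mathbb F_P^2$, and the plane of forms in $t$ alone. This gives a tight set $V\subseteq[\sigma]^{P^2}\times[r_2(P)]$.

Put $f(t)=t_1$ if $t_2=0$, and $f(t)=0$ otherwise. This function commutes with scalars but is not linear. For every $a$, therefore, $f(t)+\langle a,t\rangle$ is nonzero somewhere, and by scaling it takes every value. Thus the vectors $(t,f(t))$ give a cover inside $V$, with exactly one point over each symbol of the last coordinate.

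Lemma 5.2 now yields the following step. If $\mathcal Z$ has a tight set containing a cover of exactly $r_2(P)$ points, then so does $[\sigma]^{P^2}\times\mathcal Z$. The new cover is the image of the one just found in $V$.

By Dirichlet's theorem choose primes $p<p'$, both $\equiv1\pmod{\sigma-1}$. Lemma 5.1 with $d=2$ gives a tight set of $r_2(p)$ points in $[\sigma]^{p+1}$. Starting from it, take $i\ge p'$ steps with $P=p$. The tight set now has at least $r_2(p')$ points, so we may enlarge the cover to that size and take $i'\ge0$ steps with $P=p'$.

This handles $k=p+1+ip^2+i'p'^2$, with a cover of $r_2(p')$ points. Every large integer has this form, because $p^2$ and $p'^2$ are coprime. □

For mixed tables we must also accommodate sizes that occur only a few times.

**Lemma 5.4** (splitting). *Let $U\subseteq\mathcal X$ be tight. Let $\theta_1,\dots,\theta_{\sigma'-1}$ be measures of order 2 with pairwise disjoint supports, each support being a cover with at most one point outside $U$. Put $c(x)=c$ if $\theta_c(x)>0$, and $c(x)=0$ if there is no such $c$. Then*
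$$\Big\{(x,c(x)):x\in U\cup\bigcup_c\operatorname{supp}\theta_c\Big\}$$
*is tight in $\mathcal X\times[\sigma']$.*

*Proof.* The set has at most $|U|+\sigma'-1$ points. Let $\varphi\in(B_2)_+$ vanish on it, and write $\varphi_c=\varphi(\cdot,c)$. For $c\ge1$ the difference $\varphi_0-\varphi_c$ has degree at most 1, so
$$0=\langle\varphi_0-\varphi_c,\theta_c\rangle=\sum_{\theta_c(x)>0}\theta_c(x)\varphi_0(x)+\sum_{\theta_c(x)<0}|\theta_c(x)|\,\varphi_c(x).$$
Every term is non-negative. Hence both $\varphi_0$ and $\varphi_c$ vanish on all of $\operatorname{supp}\theta_c$.

It follows that $\varphi_0$ vanishes on $U$, so $\varphi_0=0$. Each $\varphi_c$ then lies in $(B_1)_+$ and vanishes on a cover, so it is zero as well. □

**Proposition 5.5.** *Let $2\le\sigma\le s$. There are arbitrarily large $j$ such that, for every $2\le\sigma'\le s$, the table $[\sigma]^j\times[\sigma']$ has a tight set containing a cover of $O(\log j)$ points.*

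*Proof.* By Proposition 5.3 we can fix a prime $Q>s$, with $Q\equiv1\pmod{\sigma-1}$, such that $[\sigma]^{(Q-1)/(\sigma-1)}$ has a tight set. This set has $Q$ points. Grafting it with $r=Q$ replaces a coordinate of size $Q$ by coordinates of size $\sigma$, and sends covers to covers. So it suffices to prove the assertion with $\mathbb F=\mathbb F_Q$ in place of $[\sigma]$.

*The tight set.* Let $e$ be large. Choose a permutation $\tau$ of $\mathbb F^e$ such that, for every $c\in\mathbb F$, the set $\tau(\{t:t_1=c,\ t_2\ne0\})$ meets every affine hyperplane. A random permutation fails with probability at most
$$Q^{e+2}(1-1/Q)^{(Q-1)Q^{e-2}}<1.$$
Let $\xi$ run over representatives of the nonzero linear forms on $\mathbb F^e$ up to scalars. Consider the points
$$\big((\lambda+\langle a,t\rangle)_{a\in\mathbb F^e},\ (\xi(\tau t))_\xi\big),\qquad(t,\lambda)\in\mathbb F^e\times\mathbb F.$$
They form a set $U\subseteq\mathcal X=\mathbb F^j$, where $j=(Q^{e+1}-1)/(Q-1)$. For uniform $(t,\lambda)$ the coordinates are uniform and pairwise independent. Since $|U|\le Q^{e+1}=1+j(Q-1)$, the set $U$ is tight.

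*Its slices.* Write $t=(t_1,t')$ and $a=(a_1,a')$. Let $\mathcal Y$ be the table with a coordinate $\eta_{a'}\in\mathbb F$ for each $a'\in\mathbb F^{e-1}$, and a single further coordinate $t'$ of size $Q^{e-1}$. Let $\zeta$ be the law on $\mathcal Y$ obtained by taking $(t',\lambda)$ uniform and $\eta_{a'}=\lambda+\langle a',t'\rangle$. Its coordinates are again uniform and pairwise independent.

For $c\in\mathbb F$ define $\Phi_c:\mathcal Y\to\mathcal X$ by
$$\Phi_c(\eta,t')=\big((a_1c+\eta_{a'})_a,\ (\xi(\tau(c,t')))_\xi\big).$$
These maps are injective, have disjoint images, send $\operatorname{supp}\zeta$ into $U$, and satisfy the hypothesis of Lemma 2.1(3).

*A measure of order 2.* Let $\eta'$ and $\eta''$ be the coordinates of $\mathcal Y$ that equal $\lambda$ and $\lambda+t_2$ on $\operatorname{supp}\zeta$. Choose $w\in\operatorname{supp}\zeta$ with $(\eta',\eta'')=(0,1)$, and obtain $y$ from $w$ by interchanging these two entries. Then $y\notin\operatorname{supp}\zeta$, because there $\eta''-\eta'=-1\ne1=t_2$. With $h=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$, put
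$$\theta=Q\big(h(\eta')-h(\eta'')\big)\,\zeta+\delta_y-\delta_w.$$
By pairwise independence, the first summand has marginal $h$ at $\eta'$, marginal $-h$ at $\eta''$, and zero marginals elsewhere. The measure $\delta_y-\delta_w$ cancels these two marginals. So $\theta$ has order 2.

Since $\theta(w)=2Q^{1-e}-1\ne0$, the support of $\theta$ contains every point of $\operatorname{supp}\zeta$ with
$$t_2\ne0\quad\text{and}\quad\{\lambda,\lambda+t_2\}\cap\{0,1\}\ne\emptyset.$$
On these points $t'$ takes every value with $t_2\ne0$. Each $\eta_{a'}$ also takes every value $v\in\mathbb F$:

- If $a'=0$, take $\lambda=v$ and $t_2\ne0$ with $v+t_2\in\{0,1\}$.
- If $a'\ne0$, take $\lambda\in\{0,1\}\setminus\{v\}$ and $t'$ with $t_2\ne0$ and $\langle a',t'\rangle\ne0$. Then rescale $t'$ so that $\langle a',t'\rangle=v-\lambda$.

By the choice of $\tau$, each $\Phi_c(\operatorname{supp}\theta)$ is therefore a cover of $\mathcal X$.

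*Conclusion.* Lemma 5.4, applied to the push-forwards of $\theta$ by $\Phi_1,\dots,\Phi_{\sigma'-1}$, gives a tight set in $\mathcal X\times[\sigma']$ whose projection contains $U$. Each symbol of each coordinate has frequency $1/Q$ in $U$, so by a union bound some $O(\log j)$ points of $U$ cover $\mathcal X$. Lift them, and add at most $\sigma'$ points to cover the last coordinate. □

**Theorem 5.6.** *For every $s\ge2$ there is $k_0(s)$ such that, whenever $k\ge k_0(s)$ and $2\le s_1,\dots,s_k\le s$,*
$$u\big([s_1]\times\dots\times[s_k],\,2\big)=1+\sum_{i=1}^k(s_i-1).$$

*Proof.* Let $\sigma$ be a size that occurs at least $k/s$ times. Fix a prime $P\equiv1\pmod{\sigma-1}$, and let $K$ serve in Proposition 5.3 for all sizes up to $s$.

We have $r_{e+1}(P)\le(P+1)r_e(P)$. Hence we can fix a large $j$ as in Proposition 5.5, and then $r=r_e(P)$ with $K\le r\le j$, so that the covers in that proposition have at most $r$ points. These choices depend only on $s$ and $\sigma$.

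Form disjoint blocks of coordinates as follows.

- If a size $\sigma'\ne\sigma$ occurs at least $r$ times, all its coordinates form one block.
- If it occurs fewer than $r$ times, each of its coordinates forms a block together with $j$ coordinates of size $\sigma$.
- One last block, specified below, consists of coordinates of size $\sigma$.

The number of blocks is $n\le sr$. Apply Lemma 5.1 with $d=en$ to $n$ independent spaces of dimension $e$ and all the lines not contained in any of them. This gives a tight set in $[\sigma]^{j_0}\times[r]^n$, with $j_0\le P^{esr}$.

Reserve $j_0$ coordinates of size $\sigma$, and put all those still unused in the last block. If $k/s\ge srj+P^{esr}+r$, there are enough coordinates for all this, and the last block has at least $r$ of them.

By Propositions 5.3 and 5.5, every block has a tight set of more than $r$ points containing a cover of at most $r$ points. Enlarge each cover to exactly $r$ points. Now use Lemma 5.2 to graft the $n$ blocks, one after another, onto the $n$ factors $[r]$. The result is a tight set in the given table. □

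## 6. The upper bound in odd degree

We first show that a power of a pairwise independent design needs few extra points to become a set of uniqueness in degree three. When $g$ is much larger than $b$, their number is much smaller than the number $bg^2$ of coordinates.

**Lemma 6.1.** *Let $\zeta$ be a probability measure on $\mathcal Y=[\sigma]^b$, where $\sigma\le s$, whose coordinates are pairwise independent with a common strictly positive marginal $\pi$. Suppose that its support $Z$ contains $0$. Let $g\ge b$ be a prime power. Then there is $W\subseteq\mathcal Y^{g^2}$ with $|W|=O(b^2g)$ such that $Z^{g^2}\cup W$ is a set of uniqueness for $(B_3)_+$ on $[\sigma]^{bg^2}$.*

*Proof.* Call the $g^2$ factors $\mathcal Y$ *rows*, and index them by the points of the affine plane $\mathbb F_g^2$. Let $\mathcal L$ be the set of lines in $b+1$ fixed directions. For $x\in\mathcal Y$ and a set $S$ of rows, let $x^S$ have $x$ in the rows of $S$ and $0$ in the others. Put $\rho=\pi^{\otimes b}$ and
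$$W=\{x^\Lambda:x\in\operatorname{supp}\rho^{(1)},\ \Lambda\in\mathcal L\}.$$
By Lemma 2.2, $|W|=O(b^2g)$.

Let $\psi\in(B_3)_+$ vanish on $Z^{g^2}\cup W$. The function $x\mapsto\psi(x^\Lambda)$ lies in $(B_3)_+$ and vanishes on a set of uniqueness. Therefore
$$\psi(x^\Lambda)=0\qquad(x\in\mathcal Y,\ \Lambda\in\mathcal L).\tag{6.1}$$

For $x\in\mathcal Y$ define a measure on $Z$ by
$$\iota_x=\sum_{l=1}^b\zeta(\,\cdot\mid z_l=x_l)-(b-1)\zeta.$$
Pairwise independence gives $\iota_x\equiv_1\delta_x$. The average of $\iota_x$ over $x\sim\rho$ is $\zeta$.

Integrate $\psi$ in row $i$ against $\delta_x-\iota_x$, and call the result $h_{i,x}$. It is a function of degree at most 1 of the other rows, with two further properties.

(a) If all the other rows lie in $Z$, then $h_{i,x}\ge0$, because the contribution of $\iota_x$ is zero.

(b) The average of $h_{i,x}$ over $x\sim\rho$ is a constant function, because $\rho-\zeta$ has order 3. Call its value $\gamma_i$.

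In (6.1), write $\delta_x=\iota_x+(\delta_x-\iota_x)$ in every row of $\Lambda$, and expand. The term with no factor $\delta_x-\iota_x$ is supported on $Z^{g^2}$ and contributes zero. Terms with two or more such factors have order 4 and also contribute zero. In a term with exactly one, the remaining factors $\iota_x$ may be changed back to $\delta_x$, since $h_{i,x}$ has degree at most 1. Thus
$$\sum_{i\in\Lambda}h_{i,x}\big(x^{\Lambda\setminus\{i\}}\big)=0.$$

The $b+1$ sets $\Lambda\setminus\{i\}$ with $i\in\Lambda\in\mathcal L$ are disjoint; let $S_i$ be their union. The quantity $h_{i,x}(x^S)-h_{i,x}(0)$ is additive in $S$. Summing over $\Lambda\in\mathcal L$ therefore gives
$$\sum_i\Big(b\,h_{i,x}(0)+h_{i,x}(x^{S_i})\Big)=0.\tag{6.2}$$

The function $z\mapsto h_{i,x}(z^{S_i})$ has degree at most 1 on $\mathcal Y$, so its value at $x$ is its integral against $\iota_x$. By (a) it is non-negative on $Z$. Hence
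$$h_{i,x}(x^{S_i})\ge-(b-1)\sum_z\zeta(z)\,h_{i,x}(z^{S_i}).$$
Insert this in (6.2) and average over $x\sim\rho$. By (b),
$$0\ge\sum_i\big(b\gamma_i-(b-1)\gamma_i\big)=\sum_i\gamma_i.$$

Finally, write $\rho=\zeta+(\rho-\zeta)$ in every row. Terms with two or more factors $\rho-\zeta$ annihilate $\psi$, so
$$\langle\psi,\rho^{\otimes g^2}\rangle=\langle\psi,\zeta^{\otimes g^2}\rangle+\sum_i\gamma_i\le0.$$
Since $\rho$ is strictly positive, $\psi=0$. □

**Theorem 6.2.** *For fixed $s$ and $m\ge1$, as $k\to\infty$,*
$$u(\mathcal X,2m+1)=R(\mathcal X,2m+1)+O(k^{m-1/6}).$$

*Proof.* By Theorem 3.1 and (2.1), it suffices to find a set of uniqueness with at most $sD^m/m!+O(k^{m-1/6})$ points.

Fix a prime $p\equiv1\pmod{(s-1)!}$, and let $P$ be the largest power of $p$ not exceeding $k^{1/6}$. For large $k$ put
$$b=P+1\asymp k^{1/6},\qquad g=P^2\asymp k^{1/3},\qquad N=bg^2\asymp k^{5/6}.$$
Add $O(N)$ coordinates so that the number of coordinates of each size present is a multiple of $N$. This changes $D^m$ by $O(k^{m-1/6})$, and by Lemma 2.1(3) it suffices to treat the enlarged table.

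Divide the coordinates into *groups*, each consisting of $N$ coordinates of one size. Divide each group into $g^2$ *rows* of $b$ coordinates. On a row $i$ with alphabet $[\sigma]$ we use three probability measures:

- $\zeta_i$ is the law from Lemma 5.1 with $d=2$ and all $e_l=1$, chosen identically for all rows with this alphabet. Its support $Z_i$ contains $0$ and has $1+b(\sigma-1)$ points. Call its common marginal $\pi$.
- $\rho_i=\pi^{\otimes b}$.
- $\kappa_i$ is the law of a constant row whose symbol is drawn from $\pi$.

Then $\alpha_i=\zeta_i-\kappa_i$ has order 2, and $\beta_i=\rho_i-\zeta_i$ has order 3. A set of rows used as a subscript denotes the tensor product over those rows. We write $\varphi_T$ for the result of integrating $\varphi$ against $\alpha_T$.

We construct sets $U_1,U_2,U_3$, and suppose that $\varphi\in(B_{2m+1})_+$ vanishes on their union.

*Step 1.* We find $U_1$, with $O(k^{m-1/6})$ points, which forces
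$$\varphi(x)=0\quad\text{whenever the non-constant rows of }x\text{ lie in at most }m-1\text{ groups}.\tag{6.3}$$

Lemma 2.2 applies to $\rho_G$ for a group $G$. Through Lemma 2.1(3) it also applies to any product of the $\kappa_i$, with the number of rows in place of $k$. Put $\omega_{G,0}=0$ and $\omega_{G,n}=\rho_G^{(n)}-\kappa_G^{(n)}$ for $1\le n\le m$. Then $\omega_{G,n}\equiv_{2n+1}\rho_G-\kappa_G$ for $0\le n\le m$. Hence
$$\theta_{G,n}=\omega_{G,n}-\omega_{G,n-1}$$
has order $2n$ and $O(N^n)$ atoms.

For a set $\mathcal S$ of $j\le m-1$ groups, let
$$\Theta_{\mathcal S}=\bigotimes_{G\in\mathcal S}(\rho_G-\kappa_G)\otimes\bigotimes_{G\notin\mathcal S}\kappa_G.$$
Make the following three changes. By Lemma 2.1(2), none of them affects integrals of members of $B_{2m+1}$.

1. Replace each $\rho_G-\kappa_G$ by $\sum_{n_G=1}^m\theta_{G,n_G}$, and expand.
2. Discard the terms with $n=\sum_Gn_G>m$.
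3. In each remaining term, replace $\bigotimes_{G\notin\mathcal S}\kappa_G$ by its rule of index $m-n$.

Let $U_1$ consist of all atoms of the resulting terms, for all $\mathcal S$. For given $j$ and $n$, where $j\le n\le m$, their number is
$$O\big((k/N)^jN^n(k/b)^{m-n}\big)=O\big(k^m(N/k)^{n-j}\,b^{-(m-n)}\big)=O(k^{m-1/6}),$$
because $(n-j)+(m-n)\ge1$.

As $\varphi$ vanishes on $U_1$, we have $\langle\varphi,\Theta_{\mathcal S}\rangle=0$ whenever $|\mathcal S|\le m-1$. Summing over the subsets of such an $\mathcal S$ shows that $\varphi$ has mean zero under $\bigotimes_{G\in\mathcal S}\rho_G\otimes\bigotimes_{G\notin\mathcal S}\kappa_G$. Since $\varphi\ge0$, this proves (6.3).

*Step 2.* For each set $T$ of $m$ rows and each $c\in[s]$, take the points whose rows $i\in T$ lie in $Z_i$ and whose other coordinates are $x_l=\min(c,s_l-1)$. These points form $U_2$. Since $\sum_i|Z_i|=D+O(k/b)$,
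$$|U_2|\le\frac s{m!}\Big(\sum_i|Z_i|\Big)^m=s\,\frac{D^m}{m!}+O(k^{m-1/6}).$$

For $|T|=m$ the function $\varphi_T$ has degree at most 1. Restrict it to the points whose rows are all constant, and view it as a function of the row symbols. By (6.3) it agrees there with the integral of $\varphi$ against $\zeta_T$, so it is non-negative. By the choice of $U_2$ it vanishes on a cover. Lemma 2.1(4) gives
$$\langle\varphi,\alpha_T\otimes\kappa_{T^c}\rangle=0\qquad(|T|=m).\tag{6.4}$$

The same integral vanishes for $|T|<m$ by (6.3), and for $|T|>m$ because the measure has order $2m+2$. Since $\bigotimes_i\zeta_i=\sum_T\alpha_T\otimes\kappa_{T^c}$, we obtain
$$\varphi=0\quad\text{on }\prod_iZ_i.\tag{6.5}$$

*Step 3.* For each group $G$ let $W_G$ be the set from Lemma 6.1. For each set $T$ of $m-1$ rows outside $G$, take the points that lie in $W_G$ on $G$, lie in $Z_i$ on each row $i\in T$, and are zero elsewhere. These points form $U_3$, and
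$$|U_3|=O\big((k/N)\cdot b^2g\cdot k^{m-1}\big)=O(k^mb/g)=O(k^{m-1/6}).$$

Fix such $G$ and $T$. Set the rows outside $G\cup T$ to zero in $\varphi_T$, and call the resulting function on $G$ by the name $\psi$. Its degree is at most $2m+1-2(m-1)=3$.

When $\alpha_T$ is expanded, each term containing some $\kappa_i$ contributes zero to $\psi$ by (6.3), since the non-constant rows then lie in $G$ and at most $m-2$ other groups. So $\psi$ is an average of values of $\varphi$ with respect to $\zeta_T$, and $\psi\ge0$. It vanishes on $\prod_{i\in G}Z_i$ by (6.5), because every $Z_i$ contains $0$. It vanishes on $W_G$ by the choice of $U_3$. Lemma 6.1 gives $\psi=0$.

For $i\in G$ the measure $\beta_i\otimes\alpha_T$ has order $2m+1$, so integrating $\varphi$ against it leaves a constant function of the other rows. Evaluating this function at zero, and using $\psi=0$, shows that the constant is zero. In particular
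$$\langle\varphi,\ \beta_i\otimes\alpha_T\otimes\kappa_{(T\cup\{i\})^c}\rangle=0.\tag{6.6}$$

*Step 4.* Expand
$$\bigotimes_i\rho_i=\bigotimes_i(\kappa_i+\alpha_i+\beta_i),$$
and call a row *active* in a term if it carries $\alpha_i$ or $\beta_i$. If the active rows lie in at most $m-1$ groups, the term annihilates $\varphi$ by (6.3).

Any other term has order $2m+2$, unless it has exactly $m$ active rows, in distinct groups, with at most one factor $\beta_i$. These exceptional terms annihilate $\varphi$ by (6.4) and (6.6).

So $\varphi$ has mean zero under a strictly positive measure, and $\varphi=0$. Thus $U_1\cup U_2\cup U_3$ is a set of uniqueness of the required size. □

## 7. Controls

The hypothesis $q<k$ in Theorem 4.1 is needed, since $u(k,k)=2^k$ [1, Proposition 5.3]. The hypothesis on $k$ in Theorem 5.6 is needed too. Indeed, a formula valid for all $k$ would decide which orders admit a finite projective plane.

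**Proposition 7.1.** *Let $\sigma\ge2$. If $2\le k\le\sigma$, then $u([\sigma]^k,2)>1+k(\sigma-1)$. If $k=\sigma+1$, then $u([\sigma]^k,2)=1+k(\sigma-1)$ if and only if a projective plane of order $\sigma$ exists.*

*Proof.* A set of uniqueness meets the support of every $\mathbf 1[x_i=c,\ x_j=c']$ with $i\ne j$. It therefore has at least $\sigma^2$ points, which proves the first assertion.

For $k=\sigma+1$ a tight set has exactly $\sigma^2$ points, so every pair of symbols occurs exactly once in every pair of coordinates. Conversely, the uniform measure on such an array is pairwise independent, so the array is tight. The equivalence of these orthogonal arrays with projective planes is classical [6]. □

**Remark 7.2.** The exceptional value $u(2,2)=4$ noted in [1] belongs to the case $k=\sigma=2$. For $\sigma=6$ the formula of Theorem 5.6 fails at $k=7$, since there is no projective plane of order 6. It holds at $k=12$, where Lemma 5.1 with $P=11$ gives $u([6]^{12},2)=61$.

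**Remark 7.3.** Orthogonal arrays alone cannot give Theorem 5.6. An array of strength 2 on $[\sigma]^k$ has a multiple of $\sigma^2$ rows, and $1+k(\sigma-1)$ is such a multiple only when $k\equiv\sigma+1\pmod{\sigma^2}$. Sets of uniqueness attain Rao's bound in degree two for every large $k$.
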